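# A Counting Proof of Consistency for Adaptive $k$-Nearest Neighbor Regression of Black-Box Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the consistency theorem of Bettels, Knispel & Weber (2026) for $k$-nearest neighbor ($k$-NN) surrogates whose support points are drawn from a grid in proportion to an error-reduction score. A grid point is drawn at most $k$ times, so the sum of its sampling probabilities has expectation at most $k$. These probabilities therefore tend to zero. So does the score of the point, which forces the surrogate to become exact there. The argument treats the three sampling kernels together, on finite and infinite grids, and finite termination follows from the pigeonhole principle. We also state the conventions on which the original proof relies and show by examples that the theorem fails without them.

**Keywords:** Black-box surrogate modeling; $k$-nearest neighbor regression; adaptive sampling; consistency; first-moment argument

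## 1 Introduction

When a model is expensive to evaluate, a surrogate has to be built from few evaluations, and their location matters. Bettels, Knispel & Weber (2026), abbreviated BKW below, study this design problem for $k$-NN regression when accuracy is needed only where the output exceeds a threshold. They assign a score $w_N(y)$ to each grid point $y$ and draw the next support point with probabilities $p_N(y)=w_N(y)/c_N$. Their main theoretical result, Proposition 4.6, covers three versions of the score. It states that the surrogate converges almost surely throughout the tail region and, under a finiteness condition, that sampling ends with an exact surrogate.

The original proof follows the visits to a tail point one at a time. It introduces a separation constant, uses monotonicity of $c_N$ to bound the probability of the next visit from below, derives a geometric estimate for the waiting time, applies the Borel–Cantelli lemma, and proceeds by induction on the number of visits. Termination is deduced from the shrinking of neighborhoods, and the third kernel is discussed separately.

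Our idea is to use only the *upper* bound on the number of visits. Since no point is drawn more than $k$ times,
$$
\mathbb E\Big[\sum_N p_N(y)\Big]\le k .
$$
Hence $p_N(y)\to0$. The normalizing constants are bounded, so $w_N(y)\to0$ as well. At a tail point this is possible only if all $k$ nearest neighbors of $y$ eventually equal $y$. No waiting times and no induction are needed.

The contributions of this paper are the following:

- (i) We prove all assertions of Proposition 4.6 of BKW from this inequality and the pigeonhole principle. None of their lemmas is used.
- (ii) One argument covers all three kernels. It does not require $c_N$ to be monotone, which matters because the estimated tail regions of the third kernel need not be nested.
- (iii) We show that the theorem needs the conventions implicit in its original proof, so that stating them involves no loss of strength.

### 1.1 Literature

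The theorem and the sampling kernels are due to BKW, and their Appendix A.4 contains the only earlier proof known to us. Four elementary observations used below also occur there: a point with $k$ copies has score zero, a score dominates its diagonal summand, the summands decrease in time, and the first surrogate is constant. We prove them again.

Showing that an acquisition score tends to zero, and deducing that the error vanishes, is an established strategy for greedy Gaussian process designs; see Vazquez & Bect (2010) and Bect, Bachoc & Ginsbourger (2019). Comparing a number of occurrences with the sum of their conditional probabilities is classical and underlies Lévy's extension of the Borel–Cantelli lemmas; see Williams (1991). We need only the equality of the two expectations.

For $k$-NN regression with independent data we refer to Györfi et al. (2002). Nearest neighbor rules under arbitrary or selective sampling are studied in Kulkarni & Posner (1995), Dasgupta (2012), and Joseph, Abu Bakr & Lugo (2013).

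### 1.2 Outline

Section 2 defines the sampling kernels. Section 3 collects the properties of the scores that we need, and Section 4 states the theorem. Section 5 contains examples concerning its formulation; they play no role in the proof. The proofs of the lemmas and of the theorem are in the appendix.

## 2 The Sequential Design Problem

In this section we recall the setting of BKW. Let $G\subseteq\delta\mathbb Z^d$, $\delta>0$, be a finite or infinite grid, $\nu$ a probability mass function on $G$, and $s:G\to\mathbb R$ the black box. For a threshold $\gamma$, the tail region is $T=\{z\in G: s(z)\ge\gamma\}$. The integer $k\ge1$ is fixed.

**Definition 2.1.** Let $X_1,\dots,X_N\in G$ with $N\ge k$. For $z\in G$, let $X_{(1,N)}(z),\dots,X_{(N,N)}(z)$ be the sample, with repetitions, in order of increasing Euclidean distance from $z$. The $k$-NN regression and the $k$-NN radius are
$$
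\hat s_{k,N}(z)=\frac1k\sum_{i=1}^k s\big(X_{(i,N)}(z)\big),\qquad r_N(z)=|X_{(k,N)}(z)-z| .
$$

Let $G_{k,N}(y)$ consist of $y$ and all $z\in G$ that have $y$ among their $k$ nearest neighbors once $y$ is appended to the sample. However ties are broken,
$$
\{z\in G:|y-z|<r_N(z)\}\subseteq G_{k,N}(y)\subseteq\{z\in G:|y-z|\le r_N(z)\}. \tag{1}
$$

Sampling is guided by a growth condition. This is a symmetric function $\varphi\ge0$ that is positive off the diagonal, satisfies $|s(x)-s(z)|\le\varphi(x,z)$, and is monotone in the distance:
$$
\varphi(x,z)\le\varphi(x',z)\quad\text{whenever } |x-z|\le|x'-z|. \tag{2}
$$
For given $N$, $y$ and $z$ we abbreviate
$$
a=\sum_{i=1}^{k-1}\varphi\big(X_{(i,N)}(z),z\big),\qquad b=\varphi\big(X_{(k,N)}(z),z\big),\qquad t=\varphi(y,z).
$$
The score of $y$ and the normalizing constant are
$$
w_N(y)=\sum_{z\in T_N\cap W_N(y)}\big[b^2-t^2+2(b-t)a\big]\,\nu(z),\qquad c_N=\sum_{y\in G}w_N(y). \tag{3}
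$$
The target sets $T_N$ and the windows $W_N(y)$, $N\ge k$, are chosen in one of three ways:

- (i) $T_N=T$ and $W_N(y)=G_{k,N}(y)$.
- (ii) $T_N=T$ and $W_N(y)=\{z\in G:|z-y|\le\rho_N\}$, where the radii $\rho_N\ge0$ are such that $W_N(y)\subseteq G_{k,N}(y)$ for all $N$ and $y$.
- (iii) The windows are as in (ii), and $T_N=\{z\in G:\hat s_{k,N}(z)\ge\gamma_N\}$, where $\gamma_N\uparrow\gamma$ and $T\subseteq T_N$ for all $N$.

In the notation of BKW, these scores are $\mu^{\circ}$, $\mu^{\circ,H}_{N+1}$ and $\hat\mu^{\circ,H}_{N+1}$, and the window in (ii) and (iii) is $H_{l_N}(y)$.

The points $X_1,\dots,X_k$ are drawn independently from $\nu$. For $N\ge k$, conditionally on the past, $X_{N+1}=y$ with probability
$$
p_N(y)=w_N(y)/c_N .
$$
This presupposes $c_N<\infty$. The kernel is called *degenerate* if $c_N=0$, and we set $\tau=\inf\{N\ge k:c_N=0\}$. No point is added after time $\tau$: for $N\ge\tau$, the sample and its orderings remain those of time $\tau$, and $p_N:=0$. We discard the null event that a point of score zero is drawn.

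Two conventions are needed for the theorem to hold.

- **(A)** Every $y\in T$ satisfies $\nu(y)>0$ and $\varphi(x,y)>\varphi(y,y)$ for all $x\in G\setminus\{y\}$.
- **(B)** If the radii in (ii) or (iii) are allowed to depend on $y$, then either they are bounded, or $W_N(y)\subseteq W_k(y)$ for all $N$ and $y$.

**Remark 2.2.** Both conventions are used in step (b) of the original proof. That step considers only points with $\nu(y)>0$. It omits the term $-\varphi(y,y)^2$, which amounts to taking $\varphi(y,y)=0$ and gives the second half of (A). It also takes the windows to be decreasing in $N$, which gives (B). The radii used in the simulations of BKW depend on $y$ and are bounded. For radii that do not depend on $y$, (B) imposes nothing.

## 3 Analysis of the Scores

The analysis is pathwise and has two steps. We first factorize the summands in (3), and then bound the number of visits and the normalizing constants.

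### Step 1: Factorization

The bracket in (3) equals $(b-t)(b+t+2a)$. We call its positive part the *gain*:
$$
g_N(y,z):=(b-t)^+(b+t+2a)=\big[(a+b)^2-(a+t)^2\big]^+ . \tag{4}
$$
By (1) and (2), we have $t\le b$ for $z\in G_{k,N}(y)$ and $t\ge b$ for all other $z$. Thus the gain equals the bracket on $G_{k,N}(y)$ and vanishes elsewhere, and
$$
w_N(y)=\sum_{z\in T_N\cap W_N(y)}g_N(y,z)\,\nu(z). \tag{5}
$$
In case (i), this sum is unchanged if we take $W_N(y)=G$, as we do from now on.

**Lemma 3.1.** *Let $N\ge k$ and $y,z\in G$.*

- *(a) If $|y-z|\ge r_N(z)$, then $g_N(y,z)=0$.*
- *(b) We have $g_N(y,z)\le g_k(y,z)$ and $g_N(y,z)\le g_N(z,z)$.*
- *(c) If $z\in T_N$, then $w_N(z)\ge g_N(z,z)\,\nu(z)\ge\big(\varphi(X_{(k,N)}(z),z)-\varphi(z,z)\big)^2\nu(z)$.*

*Proof.* See Appendix A.1. □

### Step 2: Visits and Normalization

**Lemma 3.2.** *In each of the cases (i)–(iii):*

- *(a) No grid point is drawn more than $k$ times.*
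- *(b) We have $c_N=0$ for all $N\ge\tau$, and $\sup_N c_N<\infty$.*

*Proof.* See Appendix A.1. □

## 4 Asymptotic Error of the Surrogate

The following result is Proposition 4.6 of BKW, under the conventions of Section 2.

**Proposition 4.1.** *In each of the cases (i)–(iii), with probability 1, every $y\in T$ satisfies $\hat s_{k,N}(y)=s(y)$ for all sufficiently large $N$. In particular,*
$$
\lim_{N\to\infty}|\hat s_{k,N}(y)-s(y)|=0\qquad\text{for all }y\in T .
$$
*Suppose in addition that $|T|<\infty$ in cases (i) and (ii), or that $|G|<\infty$ in case (iii). Then, with probability 1, $\tau$ is finite, and for every $N'\ge\tau$*
$$
\hat s_{k,N'}=s\ \text{ on }T,\qquad N'\ge k|T|,\qquad c_N=0\ \text{ for all }N\ge N' .
$$
*The index $N'$ can be chosen nonrandom if $G$ is finite, and also in case (ii) if $(\rho_N)$ is a nonrandom sequence or the radii have a nonrandom bound.*

*Proof.* See Appendix A.2. □

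In case (i) on an infinite grid, $N'$ must in general depend on the sample; see Section 5.

**Remark 4.2.** The proof of convergence at $y$ uses (A) only at that point. If (A) fails somewhere, convergence therefore still holds at all remaining tail points. Moreover, the bound $|s(x)-s(z)|\le\varphi(x,z)$ is never used, so the proposition also applies when $\varphi$ understates the variation of $s$.

When that bound does hold, the discretized tail error converges as well.

**Corollary 4.3.** *If $\varphi$ is a growth condition for $s$ that vanishes on the diagonal, then almost surely*
$$
\sum_{z\in T}\big(\hat s_{k,N}(z)-s(z)\big)^2\nu(z)\longrightarrow0 .
$$

*Proof.* By (2) and Lemma 3.1(c), the summand at $z$ is at most $\varphi(X_{(k,k)}(z),z)^2\nu(z)\le w_k(z)$. Since $c_k<\infty$, Proposition 4.1 and dominated convergence give the claim. □

## 5 Case Studies on the Formulation

In this section we show that neither half of (A) can be omitted, that (B) cannot be omitted, and that $N'$ may have to be random. Throughout, $G=\mathbb Z$, $k=1$ and $\gamma=0$. Unless stated otherwise, $\varphi(x,z)=|x-z|$ and $\nu(z)\propto2^{-|z|}$.

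In the first three examples $s(z)=|z|$. Then $T_N=T=\mathbb Z$, and $0<c_N<\infty$ for all $N$ in each example. The first two apply to case (i), and to cases (ii) and (iii) with $\rho_N=0$.

**Tail points without mass**

Let $\nu(z)=2^{-z-1}$ for $z\ge0$ and $\nu(z)=0$ otherwise. On $\{X_1=0\}$ we have $|y-z|>r_N(z)$ whenever $y<0\le z$. No negative point is ever drawn, and $\hat s_{1,N}(-1)=0\ne s(-1)$ for all $N$.

**A growth condition that is flat near the diagonal**

The function $\varphi(x,z)=\max\{1,|x-z|\}$ is a growth condition for $s$. The event $\{X_1=0,\,X_2=2\}$ has positive probability. On this event $g_2(1,z)=0$ for all $z$: for $z\ne1$ by Lemma 3.1(a), and for $z=1$ because $b=t=1$. The same reasons apply at all later times. Hence the point $1$ is never drawn, and $\hat s_{1,N}(1)\in\{0,2\}$, whereas $s(1)=1$.

**Unrestricted radii depending on $y$**

Let $\nu(z)\propto(1+|z|)^{-4}$. If all radii are zero, then $c_N=\sum_z r_N(z)^2\nu(z)<\infty$. Now put $m=1+\max_{i\le N}|X_i|$ and, for an integer $j\ge m$, give the point $y=4j$ the radius $j$. Every $z$ in its window satisfies $|y-z|\le j$ and $r_N(z)\ge2j$. The window is therefore contained in $G_{1,N}(y)$, and
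$$
w_N(4j)\ge(2j+1)\cdot3j^2\,\nu(5j).
$$
The right-hand side is of order $1/j$. Enlarging finitely many windows in this way at each step, we can arrange $4^N\le c_N<\infty$.

The point $1$ keeps radius zero, so $w_N(1)\le1$ on $\{X_1=0\}$. Given this event, it is ever drawn with probability at most $\sum_{N\ge1}4^{-N}=1/3$. If it is never drawn, then $\hat s_{1,N}(1)\in\{0,2\}$ for all $N$.

**An unbounded termination time**

Consider case (i) with $s(z)=-|z|$. Then $T=\{0\}$ and $w_N(y)=\nu(0)\,(r_N(0)^2-y^2)^+$. For each $n$, the sample $(n,n-1,\dots,1)$ has positive probability and gives $\hat s_{1,n}(0)=-1\ne s(0)$. Thus no nonrandom $N'$ works.

## 6 Conclusion

The consistency of the sampling schemes of BKW follows from a counting argument. Each grid point can be used at most $k$ times, so its sampling probabilities are summable. Bounded normalizing constants then force its score to zero, and at a tail point the error vanishes with the score. The argument relies on the grid being fixed. Consistency under a simultaneous refinement of the grid remains a question for further work.

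## References

- Bect, J., F. Bachoc & D. Ginsbourger (2019). "A Supermartingale Approach to Gaussian Process Based Sequential Design of Experiments". *Bernoulli* 25 (4A), pp. 2883–2919.
- Bettels, S., T. Knispel & S. Weber (2026). "Adaptive Sampling for $k$-Nearest Neighbor Regression of Black-Box Models". Preprint, version of April 22, 2026.
- Dasgupta, S. (2012). "Consistency of Nearest Neighbor Classification under Selective Sampling". *Proceedings of the 25th Annual Conference on Learning Theory*. PMLR 23, pp. 18.1–18.15.
- Györfi, L., M. Kohler, A. Krzyżak & H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Joseph, S. N., S. O. Abu Bakr & G. Lugo (2013). "Convergence of Nearest Neighbor Pattern Classification with Selective Sampling". *arXiv preprint arXiv:1309.1761*.
- Kulkarni, S. R. & S. E. Posner (1995). "Rates of Convergence of Nearest Neighbor Estimation under Arbitrary Sampling". *IEEE Transactions on Information Theory* 41 (4), pp. 1028–1039.
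- Vazquez, E. & J. Bect (2010). "Convergence Properties of the Expected Improvement Algorithm with Fixed Mean and Covariance Functions". *Journal of Statistical Planning and Inference* 140 (11), pp. 3088–3095.
- Williams, D. (1991). *Probability with Martingales*. Cambridge University Press.

## A Proofs

### A.1 Proofs of Section 3

*Proof of Lemma 3.1:* (a) Here $t\ge b$ by (2).

(b) The first expression in (4) is nondecreasing in $a$ and $b$, and both are nonincreasing in $N$ by (2). The second expression is nonincreasing in $t$, and $t\ge\varphi(z,z)$ by (2).

(c) Since $z\in W_N(z)$, the sum (5) for $w_N(z)$ contains the term $g_N(z,z)\nu(z)$. In this term $b\ge t=\varphi(z,z)$, so $g_N(z,z)\ge(b-t)^2$. □

*Proof of Lemma 3.2:* (a) The initial sample has only $k$ points. Once $y$ occurs $k$ times, $r_N(z)\le|y-z|$ for every $z$, so $w_N(y)=0$ by Lemma 3.1(a).

(b) For $N\ge\tau$ the sample is fixed, and hence $T_N\subseteq T_\tau$. By Lemma 3.1(b) and (c), each summand in (5) is then at most $g_\tau(z,z)\nu(z)\le w_\tau(z)=0$.

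To bound $c_N$ we may thus assume $c_k>0$. Then $T_N\subseteq T_k$ for all $N$. Indeed, in case (iii) the function $\hat s_{k,k}$ is constant, so the nonempty set $T_k$ is all of $G$.

If $W_N(y)\subseteq W_k(y)$ for all $N$ and $y$, as in case (i), then $c_N\le c_k$ term by term. If instead the radii are bounded, each $z$ lies in at most $B$ of the windows $W_N(y)$, $y\in G$, where $B<\infty$ does not depend on $z$ or $N$. Lemma 3.1(b) and (c) then give
$$
c_N\le B\sum_{z\in T_k}g_k(z,z)\,\nu(z)\le B\,c_k .
$$
Finally, radii that do not depend on $y$ fall under the second alternative. If $G$ is finite, they may be capped at its diameter. Otherwise, choose $y,z\in G$ with $|y-z|>r_k(z)$. By (1), $z\notin G_{k,N}(y)$ for all $N$, and so $\rho_N<|y-z|$. □

### A.2 Proofs of Section 4

*Proof of Proposition 4.1:* 1.) Fix $y\in T$. By the definition of the kernel and Lemma 3.2(a),
$$
\mathbb E\Big[\sum_{N\ge k}p_N(y)\Big]=\mathbb E\big[\#\{N: k\le N<\tau,\ X_{N+1}=y\}\big]\le k .
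$$
Hence $p_N(y)\to0$ almost surely. Since $y\in T_N$, Lemmas 3.1(c) and 3.2(b) yield
$$
\big(\varphi(X_{(k,N)}(y),y)-\varphi(y,y)\big)^2\,\nu(y)\le w_N(y)=c_N\,p_N(y)\longrightarrow0 .
$$
The point $X_{(k,N)}(y)$ ranges over the finitely many grid points within distance $r_k(y)$ of $y$. By (A), the left-hand side is positive at each of them except $y$. Thus $X_{(k,N)}(y)=y$ for all large $N$. All $k$ nearest neighbors of $y$ then equal $y$, and $\hat s_{k,N}(y)=s(y)$. Since $T$ is countable, this holds almost surely for all $y\in T$ simultaneously.

2.) Under the additional assumption, the sample stays in a finite set. This is clear if $G$ is finite. In cases (i) and (ii), Lemma 3.1(a) shows that every point drawn after time $k$ lies within distance $r_k(z)$ of one of the finitely many $z\in T$. As no point is drawn more than $k$ times, $\tau<\infty$.

By part 1.), the final sample $X_1,\dots,X_\tau$ contains $k$ copies of every $y\in T$. Consequently $\tau\ge k|T|$, and $\hat s_{k,N'}=s$ on $T$ for all $N'\ge\tau$. The kernels are degenerate from time $\tau$ on by Lemma 3.2(b).

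The same count gives the nonrandom choices of $N'$. If $G$ is finite, then $\tau\le k|G|$. In case (ii), a nonrandom sequence $(\rho_N)$ is bounded, as shown at the end of Appendix A.1. If all radii are at most a constant $L$, every point drawn after time $k$ lies within distance $L$ of $T$. Hence $\tau\le k+k\,|\{y\in G:\operatorname{dist}(y,T)\le L\}|$. □
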